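# Chi-square Calibration without Asymptotic Normality: Sample Empirical Likelihood under Log-concave Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Survey analysts often calibrate tests as if the sample had been drawn with replacement, because joint inclusion probabilities are unavailable. We justify this practice for all fixed-size designs with a log-concave generating polynomial, a class in which the central limit theorem can fail. For bounded variables of fixed dimension, the standardized Horvitz–Thompson estimator falls in any symmetric convex set with at least the Gaussian probability, up to an error of order $n^{-1/8}$ that is uniform over the class. We also identify all of its possible limit laws. Under regularity conditions on the population and the weighted estimating functions, sample empirical likelihood ratio tests with ordinary chi-square critical values are then asymptotically conservative at every level. The estimating equations may be over-identified and non-differentiable, and the sampling fraction is unrestricted. Among classes of fixed-size designs closed under stratification and conditioning, log-concavity is also necessary.

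*Key words and phrases:* First-order inclusion probabilities, Gaussian correlation inequality, Lorentzian polynomial, Non-differentiable estimating functions, Unequal probability sampling.

## 1. Introduction

Design-based tests usually require a normal approximation to the Horvitz–Thompson estimator and an estimate of its variance. Normality has mostly been established design by design, or through closeness to rejective sampling (Hájek, 1964; Chauvet, Bouriaud and Duong, 2026). It is not determined by inclusion probabilities of low order (Chen, 2026). The variance involves joint inclusion probabilities, which data users rarely have.

For independent data, empirical likelihood avoids variance estimation because its ratio statistic has a chi-square limit (Owen, 1988; Qin and Lawless, 1994). For surveys, Wu and Rao (2006) obtained a scaled chi-square limit. Chen and Kim (2014), Berger and De La Riva Torres (2016) and Oguz-Alper and Berger (2016) recovered the standard limit for particular designs.

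Zhao, Haziza and Wu (2022) developed the sample empirical likelihood for over-identified and non-differentiable estimating equations, general hypotheses and variable selection. Their limit is a standard chi-square for single-stage PPS sampling with replacement or with negligible sampling fractions. Otherwise it is a weighted chi-square, which presupposes asymptotic normality and depends on joint inclusion probabilities. This leaves a practical question: for which designs is the unadjusted chi-square critical value safe?

Two lines of work give partial answers. Several designs have no larger variance than sampling with replacement (Gabler, 1984; Qualité, 2008; Chauvet, 2017). Central limit theorems are available for strongly Rayleigh designs (Brändén and Jonasson, 2012; Ghosh, Liggett and Pemantle, 2017; Michelen and Sahasrabudhe, 2019). Where both apply, the test is conservative. For the larger class with log-concave, or Lorentzian, generating polynomials (Anari, Oveis Gharan and Vinzant, 2021; Brändén and Huh, 2020), this argument fails, since even a minimum sample size for one domain can destroy normality. Concentration inequalities are known for that class (Cryan, Guo and Mousa, 2021), but they do not give the nominal critical values.

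This paper makes three main contributions, for fixed-size designs and fixed dimensions:

(i) A replacement for the central limit theorem under log-concave designs. It gives a finite-sample bound for bounded variables and, under a tail condition, the exact set of limit laws.

(ii) Asymptotic validity of the unadjusted sample empirical likelihood ratio test under every such design, given conditions that involve only the population and the first-order inclusion probabilities.

(iii) A converse, showing that no larger class closed under stratification and conditioning has this property.

Section 2 presents these results. Section 3 treats balance checks and variable selection, Section 4 lists designs that are covered, and Section 5 contains remarks. Proofs are in the Appendix.

## 2. Sample Empirical Likelihood Inference for Log-concave Designs

Let $\mathcal S$ be a random subset of $\{1,\dots,N\}$ of fixed size $n$, with $\pi_i=\mathrm P(i\in\mathcal S)>0$. Population values are nonrandom. Limits refer to a sequence of populations and designs with $n\to\infty$. For values $\psi_i$ attached to the units, write
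$$
P_N\psi=\frac1n\sum_{i=1}^N\pi_i\psi_i,\qquad \hat P\psi=\frac1n\sum_{i\in\mathcal S}\psi_i,\qquad Z(\psi)=\sqrt n\,(\hat P\psi-P_N\psi).
$$
When $\psi_i=ny_i/(N\pi_i)$, $\hat P\psi$ is the Horvitz–Thompson estimator of the population mean of $y$.

### 2.1. Log-concave designs

We call the design *log-concave* if $\log G$ is concave on $(0,\infty)^N$, where $G(z)=\mathrm E\prod_{i\in\mathcal S}z_i$. The definition can be expressed through the inequality
$$
\mathrm{Var}\Big(\sum_{i\in\mathcal S}b_i\Big)\le \mathrm E\sum_{i\in\mathcal S}b_i^2\qquad\text{for all }b\in\mathbb R^N. \tag{2.1}
$$
Adding a constant to all $b_i$ leaves the left side unchanged. Hence (2.1) says that the variance never exceeds that of $n$ draws with replacement with probabilities $\pi_i/n$.

A *tilt* of the design reweights each sample by $\prod_{i\in\mathcal S}z_i$, where $z_i>0$. A *conditional design* is the law of $\mathcal S\setminus A$ given $A\subset\mathcal S$. The next result restates known facts about log-concave polynomials (Anari et al., 2024a,b).

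**Proposition 1.** *For a fixed-size design the following are equivalent: (a) it is log-concave; (b) all its tilts satisfy (2.1); (c) all its conditional designs satisfy (2.1).*

Inequality (2.1) for the design alone does not control a test. Take two groups of $n$ units, with $n$ an even square. Allocate $n/2\pm\sqrt n$ units to the first group with probability $1/8$ each, and $n/2$ otherwise. Allocate the rest to the second group, and use simple random sampling within groups. Decomposing the variance between and within groups gives (2.1). Yet with $\psi_i=\pm1$ according to group, $|Z(\psi)|=2$ with probability $1/4$. A nominal 5% test then has size 25%.

### 2.2. The distribution of the Horvitz–Thompson estimator

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$. Let $\mathcal C_r$ be the set of laws that have mean zero and a log-concave density *with respect to $\gamma$*, and let $\overline{\mathcal C}_r$ be its weak closure. A set $K$ is symmetric if $K=-K$.

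**Theorem 1.** *Let the design be log-concave. Suppose that $\psi_i\in\mathbb R^r$ satisfy $P_N\psi\psi^{\mathrm T}\preceq I_r$ and $\max_i\|\psi_i\|\le B$, where $B\ge1$. There is a constant $C_r$, depending only on $r$, such that the following hold with $\eta=C_r(B^4/n)^{1/8}$.*

*(i) $Z(\psi)$ can be coupled with a vector $Y$ whose law is in $\mathcal C_r$ so that $\mathrm P\{\|Z(\psi)-Y\|>\eta\}\le\eta$.*

*(ii) For every symmetric convex set $K\subset\mathbb R^r$,*
$$
\mathrm P\{Z(\psi)\in K\}\ge\gamma(K)-\eta .
$$

There is no condition on the sampling fraction or the entropy of the design, and no lower bound on the design variance. The next theorem shows that the approximating class cannot be reduced.

**Theorem 2.** *(i) Consider log-concave designs and values $\psi_i\in\mathbb R^r$ such that $P_N\psi\psi^{\mathrm T}\preceq\{1+o(1)\}I_r$ and*
$$
P_N\big\{\|\psi\|^2I(\|\psi\|>B_N)\big\}\to0\quad\text{for some }B_N=o(n^{1/4}). \tag{2.2}
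$$
*Then $Z(\psi)$ is tight, and all its subsequential limit laws belong to $\overline{\mathcal C}_r$.*

*(ii) Every law in $\overline{\mathcal C}_r$ is such a limit, for uniformly bounded $\psi_i$ with $P_N\psi\psi^{\mathrm T}\to I_r$.*

For example, let a domain contain half of the population, and redraw a simple random sample until at least half of it lies in the domain. This design is log-concave (Section 4). When $n/N\to0$, the standardized domain count has a centered half-normal limit.

### 2.3. Empirical likelihood ratio tests for general hypotheses

Let $g_i(\theta)\in\mathbb R^r$ be estimating functions for $\theta\in\Theta\subset\mathbb R^p$, where $r\ge p$ are fixed. The parameter $\theta_N$ solves, at least approximately, the census equations $U_N(\theta)=N^{-1}\sum_{i=1}^Ng_i(\theta)=0$. In dual form, the sample empirical likelihood criterion is
$$
l_n(\theta)=\sup_\lambda\sum_{i\in\mathcal S}\log\{1+\lambda^{\mathrm T}\pi_i^{-1}g_i(\theta)\},
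$$
where $\lambda$ ranges over the values for which all the logarithms are defined.

Put $\psi_i(\theta)=ng_i(\theta)/(N\pi_i)$, so that $U_N=P_N\psi$, and let $\hat U_N=\hat P\psi$. With suprema taken within $\Theta$, define
$$
\bar\psi_i=\sup_\theta\|\psi_i(\theta)\|,\qquad \omega_i(\theta,\delta)=\sup_{\|\theta'-\theta\|\le\delta}\|\psi_i(\theta')-\psi_i(\theta)\|.
$$

**C1.** $\Theta$ is compact, $\theta_N$ converges to an interior point $\theta_0$, and $\liminf_N\inf_{\|\theta-\theta_N\|\ge\epsilon}\|U_N(\theta)\|>0$ for every $\epsilon>0$.

**C2.** There is an $r\times p$ matrix $\Gamma$ of rank $p$ such that, whenever $\delta_N\to0$,
$$
\sup_{\|\theta-\theta_N\|\le\delta_N}\frac{\|U_N(\theta)-\Gamma(\theta-\theta_N)\|}{n^{-1/2}+\|\theta-\theta_N\|}\to0 .
$$

**C3.** $P_N\psi(\theta_N)\psi(\theta_N)^{\mathrm T}$ converges to a positive definite matrix $W$, and $\bar\psi$ satisfies (2.2).

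**C4.** $P_N\{\omega(\theta,\delta)+\omega(\theta,\delta)^2\}\le C\delta$ for all $\theta\in\Theta$ and $\delta\ge n^{-2/3}$.

The design enters these conditions only through the $\pi_i$. A bounded moment of $\bar\psi$ of any order above two implies (2.2). Condition C4 is a finite population form of a condition of Huber (1967). For quantile regression with bounded covariates and $\pi_i\asymp n/N$, it holds if the proportion of units with $|Y_i-X_i^{\mathrm T}\theta|\le\delta$ is $O(\delta)$, uniformly in $\theta$ and $\delta\ge n^{-2/3}$.

Consider $H_0:\Phi(\theta_N)=c_N$, where $\Phi:\mathbb R^p\to\mathbb R^k$ is continuously differentiable and $\Psi=\partial\Phi(\theta_0)/\partial\theta$ has rank $k$. The ratio statistic is
$$
T_n=2\Big\{\inf_{\theta\in\Theta:\,\Phi(\theta)=c_N}l_n(\theta)-\inf_{\theta\in\Theta}l_n(\theta)\Big\}.
$$

**Theorem 3.** *Suppose that the designs are log-concave and that C1–C4 and $H_0$ hold. Then, for every $\alpha\in(0,1)$,*
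$$
\limsup_{N\to\infty}\mathrm P\{T_n>\chi^2_{1-\alpha}(k)\}\le\alpha . \tag{2.3}
$$
*If $r>p$, the same bound holds for the over-identification statistic $2\inf_\Theta l_n(\theta)$, with $r-p$ degrees of freedom.*

Confidence regions obtained by inverting $T_n$ thus have at least nominal asymptotic coverage. The test uses no joint inclusion probabilities, stratum labels or density estimates.

The critical value cannot be lowered over this class, even at a large sampling fraction. In the two-group example of Section 2.1, let the first allocation be binomial$(n,1/2)$ instead. The design is then log-concave (Appendix A.4) and all $\pi_i$ equal $1/2$. The statistic for the mean of $y_i=\pm1$ has an exact $\chi^2(1)$ limit.

The class of designs is also maximal, in the following sense.

**Theorem 4.** *Let $\mathcal D$ be a class of fixed-size designs that contains every stratified design made of independent copies of one of its members. Suppose that $\mathcal D$ is closed under conditioning or under tilting, with units of zero inclusion probability discarded. Fix $\alpha\in(0,1)$. Then (2.3) holds for all sequences of designs in $\mathcal D$ and all problems satisfying C1–C4 and $H_0$ if and only if every member of $\mathcal D$ is log-concave.*

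## 3. Balance Checks and Design-based Variable Selection

Samples are sometimes redrawn until their estimates of known totals are acceptable (Fuller, 2009). For Mahalanobis balance checks in randomized experiments, Li, Ding and Rubin (2018) found a non-Gaussian limit that is more concentrated than the original normal limit. The following result allows an asymmetric acceptance region and any log-concave initial design.

**Theorem 5.** *Let $\mathcal S^\circ$ follow a log-concave design with inclusion probabilities $\pi_i^\circ$. Let $x_i\in\mathbb R^d$ be uniformly bounded, and let $\mathcal B\subset\mathbb R^d$ be a fixed convex set with $0$ in its interior. Let $\mathcal S$ have the law of $\mathcal S^\circ$ given*
$$
n^{-1/2}\Big(\sum_{i\in\mathcal S^\circ}x_i-\sum_{i=1}^N\pi_i^\circ x_i\Big)\in\mathcal B .
$$
*Suppose that $l_n$ uses the inclusion probabilities $\pi_i$ of $\mathcal S$, that $\min_i\pi_i/\pi_i^\circ$ is bounded away from zero, and that C1–C4 and $H_0$ hold. Then the conclusions of Theorem 3 hold.*

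For variable selection we penalize model size. Let $\hat{\mathcal A}$ minimize
$$
2\inf\{l_n(\theta):\theta\in\Theta,\ \theta_j=0\text{ for }j\notin M\}+b_n|M|
$$
over $M\subset\{1,\dots,p\}$. Let $\mathcal A$ be the support of $\theta_0$.

**Corollary 1.** *Assume C1–C4 and the design conditions of Theorem 3 or Theorem 5. Suppose that the components of $\theta_N$ outside $\mathcal A$ vanish, that $b_n\to\infty$ and that $b_n=o(\sqrt n)$. Then $\mathrm P(\hat{\mathcal A}=\mathcal A)\to1$. Moreover, (2.3) holds for a true smooth hypothesis of rank $k$ on the components in $\mathcal A$ when $T_n$ is computed within the selected model.*

This is a counterpart of Theorem 5 of Zhao, Haziza and Wu (2022), which uses the SCAD penalty and requires PPS sampling with replacement or with negligible sampling fractions.

## 4. Practical Implementations

The following designs are log-concave.

*Strongly Rayleigh designs of fixed size.* Their generating polynomials are real stable, and hence log-concave (Brändén and Huh, 2020). They include simple random, conditional Poisson, Sampford, ordered pivotal and fixed-size determinantal sampling (Borcea, Brändén and Liggett, 2009; Brändén and Jonasson, 2012).

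*Conditional Poisson sampling with bounds on domain sample sizes.* A design with probabilities proportional to $\prod_{i\in\mathcal S}z_i$ on the bases of a matroid is log-concave (Anari, Oveis Gharan and Vinzant, 2021). Lower and upper bounds on the counts in any family of disjoint or nested domains define such a set of bases (Murota, 2003). These designs need not be strongly Rayleigh.

*Stratified designs.* Independent sampling in strata multiplies the generating polynomials, so any log-concave design may be used in each stratum. The strata may be arbitrarily small and numerous. Sampling with replacement is covered by treating each draw as a stratum containing a copy of the frame.

*Multistage designs.* Suppose that primary units are selected by a log-concave design, and that unit $i$ independently yields subsample $s$ with probability $p_i(s)$. On the frame of pairs $(i,s)$, the generating polynomial results from the linear substitution $z_i=\sum_sp_i(s)z_{is}$, which preserves log-concavity. The criterion $l_n$ then has one term per primary unit, with $g_i$ replaced by an unbiased estimator of that unit's total. Here $n$ counts primary units, and $N$ serves only as a normalizing constant.

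## 5. Additional Remarks

The guarantee is conservative. When the design is much more efficient than sampling with replacement and normality holds, a consistent variance estimator gives shorter intervals.

The proofs use both unbiasedness and the symmetry of the test's acceptance set. They do not cover one-sided tests or weights that introduce a first-order bias. Systematic sampling and the cube method are not log-concave in general. We do not claim that the exponent $1/8$ is optimal, and we have not tracked the dependence on $r$.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Under the tilt by $z$,
$$
\frac{d^2}{dt^2}\log G\{z_1(1+tb_1),\dots,z_N(1+tb_N)\}\Big|_{t=0}=\mathrm{Var}\sum_{i\in\mathcal S}b_i-\mathrm E\sum_{i\in\mathcal S}b_i^2 .
$$
Thus (a) and (b) are equivalent. Taking $b_i=0$ and $z_i\to\infty$ for $i\in A$, with the other $z_i$ equal to one, gives (c).

For the converse we use the following criterion (Anari et al., 2024b, Theorem 3.2), in which $\partial^A=\prod_{i\in A}\partial_i$. The polynomial $G$ is log-concave if, for every $A$ with $|A|\le n-2$ and $\partial^AG\ne0$:

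- the graph on the variables of $\partial^AG$ that joins $i,j$ when $\partial_i\partial_j\partial^AG\ne0$ is connected; and
- when $|A|=n-2$, the Hessian of $\partial^AG$ has at most one positive eigenvalue.

By (c), the Hessian of each $\partial^AG$ at $(1,\dots,1)$ is bounded above by a matrix of rank one, so it has at most one positive eigenvalue. Each connected component of the graph contributes a positive eigenvalue, so the graph is connected. ∎

The tangent plane of $\log G$ at $(1,\dots,1)$ gives a bound used below:
$$
G(z)\le\exp\Big\{\sum_i\pi_i(z_i-1)\Big\}. \tag{A.1}
$$

### A.2. Two lemmas

The first lemma is a case of the centered Gaussian correlation inequality of Nakamura and Tsuji (2025). For completeness we derive it by the doubling argument used in that literature. We need the theorem of Royen (2014), in the form $\int f_1f_2\,d\gamma\ge\int f_1\,d\gamma\int f_2\,d\gamma$ for even log-concave $f_1,f_2$.

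**Lemma 1.** *If $\mu\in\mathcal C_r$ and $K$ is symmetric and convex, then $\mu(K)\ge\gamma(K)$. The same holds for $\mu\in\overline{\mathcal C}_r$ when $K$ is also closed.*

*Proof.* Assume $\gamma(K)>0$, and let $h_1=d\mu/d\gamma$ and $h_2=I_K/\gamma(K)$. For a $\gamma$-density $h$, define
$$
\mathcal Th(x)=\int h\Big(\frac{x+y}{\sqrt2}\Big)h\Big(\frac{x-y}{\sqrt2}\Big)d\gamma(y).
$$
This is the $\gamma$-density of the normalized sum of two independent copies. It is log-concave if $h$ is, because marginals of log-concave functions are log-concave (Prékopa, 1973).

For fixed $x$, the integrand is even and log-concave in $y$. Rotation invariance of $\gamma\otimes\gamma$ and Royen's theorem give $(\int h_1h_2\,d\gamma)^2\ge\int\mathcal Th_1\,\mathcal Th_2\,d\gamma$. By iteration,
$$
\Big(\int h_1h_2\,d\gamma\Big)^{2^j}\ge\int\mathcal T^jh_1\,\mathcal T^jh_2\,d\gamma .
$$
Both initial laws have mean zero, finite variance and bounded Lebesgue density. By the local central limit theorem, $\mathcal T^jh_1$ and $\mathcal T^jh_2$ converge pointwise to positive functions. By Fatou's lemma, the right side has a positive lower limit. Hence $\int h_1h_2\,d\gamma\ge1$. The last assertion follows from the portmanteau theorem. ∎

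The second lemma is a discrete form of the variance inequality of Brascamp and Lieb (1976). It rests on the Bochner identity for birth and death processes (Boudou et al., 2006; Kondratiev, Kuna and Ohlerich, 2013).

Let $\mu$ be a law on subsets $A$ of $\{1,\dots,N\}$ whose support is closed under taking subsets. For $A$ in the support and distinct $i,j\notin A$, put
$$
\beta_i(A)=\frac{\mu(A\cup i)}{\mu(A)},\qquad\beta_{ij}(A)=\frac{\mu(A\cup\{i,j\})}{\mu(A)} .
$$
Set these quantities to zero for all other indices. Define $D_if(A)=f(A\cup i)-f(A)$ and
$$
Q_A(u)=\Big(\sum_i\beta_iu_i\Big)^2-\sum_{i,j}\beta_{ij}u_iu_j .
$$

**Lemma 2.** *For every function $h$,*
$$
\mathrm{Var}_\mu h\le\mathrm E_\mu\sup_{u\in\mathbb R^N}\Big\{2\sum_i\beta_iu_iD_ih-\sum_i\beta_iu_i^2-Q_A(u)\Big\}.
$$

*Proof.* Reindexing gives, for any function $F$,
$$
\mathrm E\sum_{i\in A}F(i,A\setminus i)=\mathrm E\sum_i\beta_i(A)F(i,A). \tag{A.2}
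$$
Let $Lf(A)=\sum_i\beta_iD_if(A)-\sum_{i\in A}D_if(A\setminus i)$. By (A.2), $-\mathrm E(hLf)=\mathrm E\sum_i\beta_iD_ihD_if$.

Write $u_i=D_if$ and $f_{ij}=D_iD_jf=f_{ji}$. Expand the square of $Lf$, and use (A.2) together with $\beta_i(A)\beta_j(A\cup i)=\beta_{ij}(A)$. This gives
$$
\begin{aligned}
\mathrm E(Lf)^2&=\mathrm E\Big[\sum_i\beta_iu_i^2+\Big(\sum_i\beta_iu_i\Big)^2+\sum_{i,j}\beta_{ij}\big\{(u_i+f_{ij})(u_j+f_{ij})-2u_i(u_j+f_{ij})\big\}\Big]\\
&=\mathrm E\Big[\sum_i\beta_iu_i^2+Q_A(u)+\sum_{i,j}\beta_{ij}f_{ij}^2\Big].
\end{aligned}
$$
The operator $L$ generates a finite reversible chain. The chain is irreducible because every state communicates with $\emptyset$. So there is an $f$ with $-Lf=h-\mathrm Eh$, and then $\mathrm{Var}\,h=-2\mathrm E(hLf)-\mathrm E(Lf)^2$. Dropping the term in $f_{ij}^2$ and maximizing over $u$ proves the lemma. ∎

### A.3. Proof of Theorem 1

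We delete a small random part of the sample, add a little noise, and bound the Hessian of the resulting log-density. Constants $C$ depend only on $r$.

After centering $\psi$ and doubling $B$, the vectors $a_i=\psi_i/\sqrt n$ satisfy
$$
\sum_i\pi_ia_i=0,\qquad\sum_i\pi_ia_ia_i^{\mathrm T}\preceq I_r,\qquad\|a_i\|\le\delta:=B/\sqrt n .
$$
Write $a(A)=\sum_{i\in A}a_i$, so that $Z=Z(\psi)=a(\mathcal S)$. Let $\sigma=(B^4/n)^{1/7}$. Then
$$
n\delta^4=\sigma^7,\qquad\delta^2\le\sigma^7 . \tag{A.3}
$$
We may assume that $\sigma$ is smaller than a constant depending on $r$, since otherwise we can take $\eta\ge1$.

*Step 1: thinning.* Obtain $\mathcal S'$ by deleting each unit of $\mathcal S$ independently with probability $\sigma^2$. Its law is
$$
\nu(A)=\mathrm P(A\subset\mathcal S)(1-\sigma^2)^{|A|}\sigma^{2(n-|A|)},
$$
whose support is closed under taking subsets. Denote the quantities of Lemma 2 for $\nu$ by $\beta_i^\circ,\beta_{ij}^\circ,Q_A^\circ$. With $\rho=\sigma^{-2}-1$, we have, for distinct $i,j\notin A$,
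$$
\beta_i^\circ=\rho\,\mathrm P(i\in\mathcal S\mid A\subset\mathcal S),\qquad\beta_{ij}^\circ=\rho^2\,\mathrm P(i,j\in\mathcal S\mid A\subset\mathcal S).
$$
Therefore
$$
Q_A^\circ(v)=\rho^2\Big\{\mathrm E\Big(\sum_{i\in\mathcal S\setminus A}v_i^2\,\Big|\,A\subset\mathcal S\Big)-\mathrm{Var}\Big(\sum_{i\in\mathcal S\setminus A}v_i\,\Big|\,A\subset\mathcal S\Big)\Big\}.
$$
Proposition 1(c) and the fixed sample size give
$$
0\le Q_A^\circ(v)\le\sigma^{-2}\sum_i\beta_i^\circ v_i^2,\qquad\sum_i\beta_i^\circ\le\frac n{\sigma^2},\qquad\sum_j\beta_{ij}^\circ\le\frac n{\sigma^2}\beta_i^\circ . \tag{A.4}
$$

*Step 2: smoothing.* Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$ that equals $t$ on $[0,1]$ and is constant on $[2,\infty)$. Let $R=\sigma^2/\delta\ge1$ and
$$
V(y)=\frac{R^2}{\sigma^2}\int_0^{\|y\|/R}\chi(t)\,dt .
$$
The function $V$ is even and convex, and equals $\|y\|^2/(2\sigma^2)$ for $\|y\|\le R$. Its derivatives satisfy
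$$
\|\nabla V\|\le C/\delta,\qquad\|\nabla^2V\|\le C/\sigma^2,\qquad\|\nabla^3V\|\le C\delta/\sigma^4 . \tag{A.5}
$$
Let $\xi$ be an independent vector with density $\varphi\propto e^{-V}$. Then $\max\varphi=\varphi(0)\le C\sigma^{-r}$.

Put $X=a(\mathcal S')+\xi$. It has mean zero and density $q(x)=\sum_A\nu(A)\varphi\{a(A)-x\}$. For fixed $x$, let $\mu_x(A)=\nu(A)\varphi\{a(A)-x\}/q(x)$, with expectation $\mathrm E_x$. Write $y=a(A)-x$ and $H=\nabla^2V(y)$. For a unit vector $e$, differentiation gives
$$
-e^{\mathrm T}\nabla^2\log q(x)\,e=\mathrm E_x(e^{\mathrm T}He)-\mathrm{Var}_x\{e^{\mathrm T}\nabla V(y)\}. \tag{A.6}
$$

*Step 3: a lower bound for $Q_A$ under $\mu_x$.* The rates of $\mu_x$ are $\beta_i=\beta_i^\circ w_i$ and $\beta_{ij}=\beta_{ij}^\circ w_iw_j\exp(-d_{ij})$, where
$$
w_i=\exp\{V(y)-V(y+a_i)\},\qquad d_{ij}=\int_0^1\!\!\int_0^1a_i^{\mathrm T}\nabla^2V(y+sa_i+ta_j)\,a_j\,ds\,dt .
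$$
By (A.5), $w_i\le C$ and $\exp(-d_{ij})=1-a_i^{\mathrm T}Ha_j+\epsilon_{ij}$, with $|\epsilon_{ij}|\le C\delta^4/\sigma^4$.

Given $u$, put $v_i=w_iu_i$, $m=\sum_i\beta_iu_ia_i$ and $\|u\|_\beta^2=\sum_i\beta_iu_i^2$. Let $v^{(l)}$ have coordinates $v_i(H^{1/2}a_i)_l$. Then
$$
Q_A(u)=Q_A^\circ(v)+m^{\mathrm T}Hm-\sum_{l=1}^rQ_A^\circ(v^{(l)})-\sum_{i,j}\beta_{ij}^\circ\epsilon_{ij}v_iv_j .
$$
By (A.4), the first term is nonnegative and the sum over $l$ is at most $C\delta^2\sigma^{-4}\|u\|_\beta^2$. Using $2|v_iv_j|\le v_i^2+v_j^2$ and (A.4), the last sum is at most $Cn\delta^4\sigma^{-6}\|u\|_\beta^2$ in absolute value. Hence (A.3) yields
$$
Q_A(u)\ge m^{\mathrm T}Hm-C\sigma\|u\|_\beta^2 . \tag{A.7}
$$

*Step 4: the Hessian of $\log q$.* Apply Lemma 2 to $\mu_x$ and $h=e^{\mathrm T}\nabla V(y)$. By (A.5), $D_ih=e^{\mathrm T}Ha_i+\zeta_i$ with $|\zeta_i|\le C\delta^3/\sigma^4$. By (A.3) and (A.4),
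$$
2\sum_i\beta_iu_i\zeta_i\le\sigma\|u\|_\beta^2+Cn\delta^6\sigma^{-11}\le\sigma\|u\|_\beta^2+C\sigma^3 .
$$
Combining this with (A.6) and (A.7) gives
$$
-e^{\mathrm T}\nabla^2\log q(x)\,e\ge\mathrm E_x\inf_u\big\{(e-m)^{\mathrm T}H(e-m)+(1-C\sigma)\|u\|_\beta^2\big\}-C\sigma^3 . \tag{A.8}
$$
The infimum is nonnegative, so
$$
-\nabla^2\log q(x)\succeq-\sigma^2I_r\qquad\text{for all }x. \tag{A.9}
$$

We now improve this bound where $q$ is not small. Let $\Lambda=\sum_i\beta_i(e^{\mathrm T}a_i)^2$. Since $|e^{\mathrm T}m|\le\Lambda^{1/2}\|u\|_\beta$, the Cauchy–Schwarz inequality gives
$$
1\le\big(\|e-m\|+|e^{\mathrm T}m|\big)^2\le(\sigma^2+\Lambda)\big(\sigma^{-2}\|e-m\|^2+\|u\|_\beta^2\big).
$$
When $\|y\|\le R$ we have $H=\sigma^{-2}I_r$, so the infimum in (A.8) is at least $(1-C\sigma)/(\sigma^2+\Lambda)$. A further use of the Cauchy–Schwarz inequality gives
$$
-e^{\mathrm T}\nabla^2\log q(x)\,e\ge(1-C\sigma)\frac{\mu_x(\|y\|\le R)^2}{\sigma^2+\mathrm E_x\Lambda}-C\sigma^3 . \tag{A.10}
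$$

Suppose that $q(x)\ge\sigma^3$. Then $d\mu_x/d\nu\le C\sigma^{-r-3}$, and
$$
\mu_x(\|y\|>R)\le C\sigma^{-r-3}\exp\{-R^2/(2\sigma^2)\}\le\sigma .
$$
Let $b_i=(e^{\mathrm T}a_i)^2/\delta\in[0,1]$. Then $\sum_i\pi_ib_i\le1/\delta$ and $\sum_i\pi_ib_i^2\le1$. By (A.2), Jensen's inequality, the inclusion $\mathcal S'\subset\mathcal S$ and (A.1),
$$
\frac{\mathrm E_x\Lambda}{\delta}=\mathrm E_x\sum_{i\in A}b_i\le\log\Big\{C\sigma^{-r-3}\,\mathrm E\exp\sum_{i\in\mathcal S}b_i\Big\}\le C\log\frac1\sigma+\frac1\delta+1 .
$$
Thus $\mathrm E_x\Lambda\le1+\sigma$, and (A.10) gives, for a constant $C_1$,
$$
-\nabla^2\log q(x)\succeq(1-C_1\sigma)I_r\qquad\text{whenever }q(x)\ge\sigma^3 . \tag{A.11}
$$

*Step 5: the coupling.* By (A.1),
$$
\mathrm E\exp\sum_{i\in\mathcal S\setminus\mathcal S'}b_i\le\exp\Big[\sigma^2\sum_i\pi_i\{\exp(b_i)-1\}\Big]
$$
for all $b$. Apply this with $b_i$ a coordinate of $\pm a_i/\sigma$, and apply (A.1) with $\log z_i$ a coordinate of $\pm a_i$. It follows that $a(\mathcal S\setminus\mathcal S')/\sigma$ and $Z$ have uniformly exponential tails. So does $\xi/\sigma$, because $V(\sigma y)\ge\min(\|y\|^2,\|y\|)/2$. With $\ell=C\log(1/\sigma)$, we obtain
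$$
\mathrm P(\|Z-X\|>\sigma\ell)\le\sigma^2,\qquad\mathrm P(\|X\|>\ell)\le\sigma^2,\qquad\mathrm E\|X\|^2\le C . \tag{A.12}
$$

By (A.9), $\tilde q(x)=q(x)\exp(-\sigma^2\|x\|^2/2)$ is log-concave. Hence $E=\{\tilde q\ge\sigma^3\}$ is convex, and (A.11) holds on $E$. Also $\tilde qI_E\le q$ and
$$
\int(q-\tilde qI_E)\le\tfrac12\sigma^2\mathrm E\|X\|^2+C\sigma^3\ell^r+\mathrm P(\|X\|>\ell)\le C\sigma^2 .
$$
Let $X'$ have density proportional to $\tilde qI_E$. It can be coupled to equal $X$ with probability at least $1-C\sigma^2$. Since $\mathrm EX=0$, the Cauchy–Schwarz inequality gives $\|\mathrm EX'\|\le C\sigma$.

Set $Y=(1-C_1\sigma)^{1/2}(X'-\mathrm EX')$. It has mean zero and convex support, on which its negative log-density has Hessian at least $I_r$. Its law is therefore in $\mathcal C_r$. By (A.12), $\|Z-Y\|\le C\sigma\ell$ with probability at least $1-C\sigma^2$. Since $\sigma\ell\le C\sigma^{7/8}$, part (i) follows.

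For (ii), let $K_\eta$ be the set of points whose closed $\eta$-ball lies in $K$. This set is symmetric and convex, so Lemma 1 gives
$$
\mathrm P(Z\in K)\ge\mathrm P(Y\in K_\eta)-\eta\ge\gamma(K_\eta)-\eta .
$$
Every convex set has Gaussian surface area at most $4r^{1/4}$ (Ball, 1993), so $\gamma(K\setminus K_\eta)\le C\eta$. Enlarging $C_r$ completes the proof. ∎

### A.4. Proof of Theorem 2

(i) Tightness follows from (2.1). By (2.1) and (2.2), replacing $\psi$ with $\psi I(\|\psi\|\le B_N)$ changes $Z(\psi)$ by $o_p(1)$. After rescaling by a factor tending to one, Theorem 1(i) applies with $\eta\to0$.

(ii) Let $J$ have bounded second and third derivatives and satisfy $\nabla^2J\succeq\kappa I_r$ for some $\kappa>0$. Let $v_0,\dots,v_r$ be the vertices of a regular simplex, with mean zero and $(r+1)^{-1}\sum_jv_jv_j^{\mathrm T}=I_r$. Form $r+1$ groups of $n$ units, and set $\psi_i=v_j$ in group $j$.

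Draw allocations $(n_0,\dots,n_r)$ from the symmetric multinomial law reweighted by $\exp\{-J(y)\}$, where $y=n^{-1/2}\sum_jn_jv_j$. Then use simple random sampling within groups. Every set of size $n$ has positive probability, proportional to $\exp\{-J(y)\}\prod_j(n-n_j)!$. The graphs in the criterion of A.1 are therefore connected.

Let $|A|=n-2$. Let $m_j\ge2$ be the number of units of group $j$ outside $A$, and put $y_A=n^{-1/2}\sum_{i\in A}\psi_i$ and
$$
M_{jl}=\exp\big[-J\{y_A+(v_j+v_l)/\sqrt n\}\big].
$$
Up to a common factor, the Hessian of $\partial^AG$ has entries $M_{jl}/(m_jm_l)$ for units in different groups, and $M_{jj}/\{m_j(m_j-1)\}$ for distinct units of one group. Its quadratic form at $u$ is at most $\bar u^{\mathrm T}M\bar u$, where $\bar u_j$ is the mean of $u$ over the remaining units of group $j$. This uses only that their sum of squares is at least $m_j\bar u_j^2$.

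As in Step 3 above, there are $w_j>0$ such that
$$
M_{jl}=w_jw_l\{1-n^{-1}v_j^{\mathrm T}\nabla^2J(y_A)v_l+O(n^{-3/2})\},
$$
uniformly in $A$. Put $t_j=w_j\bar u_j$. On the hyperplane $\sum_jt_j=0$, the map $t\mapsto\sum_jt_jv_j$ is injective, so $\bar u^{\mathrm T}M\bar u\le0$ there for large $n$. The Hessian thus has at most one positive eigenvalue, and the design is log-concave. This also holds for $J=0$, since $M$ then has rank one.

The weight $e^{-J}$ is bounded and continuous. By the multinomial central limit theorem, $y$ converges in law and in expectation to the law proportional to $e^{-J}d\gamma$. Moreover $P_N\psi\psi^{\mathrm T}\to I_r$. So $Z(\psi)=y-\mathrm Ey$ converges to the centered version of that law.

A general member of $\mathcal C_r$ has $\gamma$-density $e^{-J}$ with $J$ convex and lower semicontinuous. Such a $J$ is an increasing limit of maxima of finitely many affine functions. Each maximum is a limit from above of log-sum-exp functions plus $\kappa\|x\|^2/2$, and these satisfy the assumptions above. Dominated convergence applies to both the laws and their means. A diagonal argument then gives all of $\overline{\mathcal C}_r$. ∎

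### A.5. Proof of Theorem 3

Let $Z_N=W^{-1/2}Z\{\psi(\theta_N)\}$. We use only two properties of the design:

(P1) $\mathrm{Var}\sum_{i\in\mathcal S}b_i\le C\sum_i\pi_ib_i^2$ for all $b$.

(P2) Every subsequential limit law of $Z_N$ is in $\overline{\mathcal C}_r$.

They follow from (2.1) and Theorem 2(i). Steps 1 and 2 need only (P1). They adapt the arguments of Huber (1967) and Parente and Smith (2011).

*Step 1: equicontinuity.* Write $\mathbb G(\theta)=Z\{\psi(\theta)\}$ and fix $\epsilon\in(0,1)$. For $j\ge0$, cover $\Theta_j=\{\theta\in\Theta:\sqrt n\|\theta-\theta_N\|\le2^j\}$ by at most $C\epsilon^{-p}$ balls of radius $\delta_j=\epsilon2^j/\sqrt n$, with centers $\theta_c\in\Theta_j$.

For large $n$, (P1) and C4 bound the second moments of $\mathbb G(\theta_c)-\mathbb G(\theta_N)$ and $Z\{\omega(\theta_c,\delta_j)\}$ by $C2^j/\sqrt n$. The probability that any of these, for any $j$, exceeds $\epsilon2^j$ in norm is at most $C\epsilon^{-p-2}n^{-1/2}\sum_j2^{-j}\to0$. Outside that event, within each ball,
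$$
\|\mathbb G(\theta)-\mathbb G(\theta_c)\|\le|Z\{\omega(\theta_c,\delta_j)\}|+2\sqrt nP_N\omega(\theta_c,\delta_j)\le C\epsilon2^j .
$$
Choosing the least $j$ with $\theta\in\Theta_j$, we conclude that
$$
\sup_{\theta\in\Theta}\frac{\|\mathbb G(\theta)-\mathbb G(\theta_N)\|}{1+\sqrt n\|\theta-\theta_N\|}=o_p(1). \tag{A.13}
$$

*Step 2: quadratic approximation.* Conditions C3 and C4 give $\hat P\bar\psi^2=O_p(1)$ and $\max_{i\in\mathcal S}\bar\psi_i=o_p(\sqrt n)$. Truncation at $B_N$ and (P1) give
$$
\mathrm E\big\|(\hat P-P_N)\psi(\theta_N)\psi(\theta_N)^{\mathrm T}\big\|\to0 . \tag{A.14}
$$
Rescaling $\lambda$, we have $l_n(\theta)=\sup_t\sum_{i\in\mathcal S}\log\{1+t^{\mathrm T}\psi_i(\theta)/\sqrt n\}$. Take $t$ to be a unit vector along $\hat U_N(\theta)$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives $l_n(\theta)\ge\sqrt n\|\hat U_N(\theta)\|-O_p(1)$, uniformly in $\theta$.

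Conditions C1 and C2 give $\sqrt n\|U_N(\theta)\|\ge2c\sqrt n\|\theta-\theta_N\|-1$ for some $c>0$ and all large $N$. Together with (A.13) and $Z_N=O_p(1)$, this shows that, uniformly on $\Theta$,
$$
l_n(\theta)\ge c\sqrt n\|\theta-\theta_N\|-O_p(1). \tag{A.15}
$$

Now let $\theta=\theta_N+u/\sqrt n$ with $u$ in a bounded set. By (A.14) and C4, $\hat P\psi(\theta)\psi(\theta)^{\mathrm T}=W+o_p(1)$ uniformly. For bounded $t$, the objective therefore equals $\sqrt n\,t^{\mathrm T}\hat U_N(\theta)-t^{\mathrm T}Wt/2+o_p(1)$ uniformly. Its concavity in $t$ confines the maximizer to a set that is bounded in probability. Using C2 and (A.13), we get
$$
2l_n(\theta_N+u/\sqrt n)=\|Z_N+W^{-1/2}\Gamma u\|^2+o_p(1),
$$
uniformly for bounded $u$.

By (A.15), both infima in $T_n$ may be restricted to $u=O_p(1)$. By the implicit function theorem, the rescaled null set converges to $\ker\Psi$ on bounded sets. Hence
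$$
T_n=\|\Pi Z_N\|^2+o_p(1), \tag{A.16}
$$
where $\Pi$ projects onto the orthogonal complement of $W^{-1/2}\Gamma\ker\Psi$ within $W^{-1/2}\Gamma\mathbb R^p$. It has rank $k$. The over-identification statistic has the same form, with a projection of rank $r-p$.

*Step 3: calibration.* The set $\{z:\|\Pi z\|^2\le x\}$ is closed, symmetric and convex. By tightness, (P2), Lemma 1 and (A.16),
$$
\liminf_N\mathrm P(T_n\le x+\epsilon)\ge\mathrm P\{\chi^2(k)\le x\}
$$
for all $x,\epsilon>0$. Continuity of the chi-square law gives (2.3). ∎

### A.6. Proof of Theorem 4

Sufficiency is Theorem 3. Suppose that some member of $\mathcal D$ is not log-concave. By Proposition 1, $\mathcal D$ contains a design, of size $m$ say, that violates (2.1) for some $b$. Subtracting a constant so that $\sum_i\pi_ib_i=0$ preserves the violation. Thus
$$
\Delta=\mathrm{Var}\Big(\sum_{i\in\mathcal S}b_i\Big)\Big/\sum_i\pi_ib_i^2>1 .
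$$
Take an increasing number of independent copies of this design, with $g_i(\theta)=\pi_ib_i-\theta$ and $\Theta=[-1,1]$. Then $\theta_N=0$, C1–C4 hold, and (P1) holds with $C=m$.

The classical central limit theorem gives $Z_N\to N(0,\Delta)$ in law. By (A.16), the statistic for $H_0:\theta_N=0$ converges in law to $\Delta\chi^2(1)$. This violates (2.3) at every level. ∎

### A.7. Proofs of Theorem 5 and Corollary 1

We verify (P1) and (P2). A superscript $\circ$ now refers to the initial design.

Every law in $\overline{\mathcal C}_d$ is log-concave. It has mean zero, since Lemma 1 bounds second moments uniformly. By Borell (1974), it has a density on the linear span of its support, and this support is convex and contains $0$. It therefore gives positive mass to any convex neighborhood of $0$, and no mass to the boundary of that neighborhood.

Apply Theorem 2(i) to a small multiple of $x$. It follows that the acceptance probability is bounded away from zero. Hence $\pi_i\asymp\pi_i^\circ$, and (P1) follows from (2.1) for the initial design.

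Let $\tilde\psi=W^{-1/2}\psi(\theta_N)$. The convergence (A.14) holds under the initial design with $P_N^\circ$ in place of $P_N$, and it persists after conditioning on acceptance. Taking conditional expectations gives $(P_N-P_N^\circ)\tilde\psi\tilde\psi^{\mathrm T}\to0$, so $P_N^\circ\tilde\psi\tilde\psi^{\mathrm T}\to I_r$.

For each $t\in(0,1)$, Theorem 2(i) therefore applies to $(t\tilde\psi,\epsilon x)$ under the initial design when $\epsilon$ is small. Let $\mu$ be a subsequential limit law, and choose $\mu_j\in\mathcal C_{r+d}$ converging to $\mu$.

Consider the operation of conditioning on $\mathbb R^r\times\epsilon\mathcal B$, taking the first $r$ coordinates and centering. By Prékopa's theorem it maps each $\mu_j$ into $\mathcal C_r$. It is continuous along any sequence that converges to $\mu$ with bounded second moments, because the conditioning set has positive $\mu$-mass and a $\mu$-null boundary. So it maps $\mu$ into $\overline{\mathcal C}_r$.

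Applied to the law of $Z^\circ(t\tilde\psi,\epsilon x)$, the same operation gives exactly the law of $tZ_N$, since $Z_N$ is centered under the accepted design. Every limit law of $tZ_N$ is thus in $\overline{\mathcal C}_r$. Letting $t\uparrow1$ gives (P2) and proves Theorem 5.

For Corollary 1, the infimum of $l_n$ over any model containing $\mathcal A$ is nonnegative and $O_p(1)$. Over a model that omits a member of $\mathcal A$, it is at least $c'\sqrt n-O_p(1)$ for some $c'>0$, by (A.15). The conditions on $b_n$ then give $\mathrm P(\hat{\mathcal A}=\mathcal A)\to1$. The submodel $\mathcal A$ inherits C1–C4, so Theorem 3 or Theorem 5 applies to it. ∎
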